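# Small IP Formulations of Knapsack May Require Coefficients of Size $2^{n^{\Omega(1)}}$ Even with $n^{\Omega(1)}$ Additional Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Large coefficients in a knapsack inequality can be removed by splitting the weights into digits and adding carry variables. We show that this is nearly optimal when the weights have at most $n^{1/100}$ bits. For $2\le g\le n^{1/100}$ and large $n$ divisible by $2g$, we give an explicit knapsack set with $n$ items and $g$-bit weights. Every formulation of it with $m$ inequalities, integer left-hand side coefficients of size at most $W$, and $q$ additional variables, integer or continuous, satisfies $q+1=\Omega(g/\log^4(nmW))$. Carries achieve $q<g/\log_2W$. In particular, some knapsack sets need $2^{\Omega(n^{1/800})}$ inequalities or coefficients of that size even if $n^{1/200}$ additional variables are allowed. Moreover, a single threshold function can require size $2^{n^{\Omega(1)}}$ as an OR of ANDs of threshold gates with polynomial weights.

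## 1 Introduction

Let $X\subseteq\{0,1\}^n$. A *formulation of $X$ with $q$ additional variables* is a system $Cx+Dz\le b$, with integer matrices $C,D$ and a real vector $b$, such that

$$X=\{x\in\mathbb Z^n: Cx+Dz\le b\text{ for some }z\in\mathbb Z^{q_1}\times\mathbb R^{q_2}\},\qquad q=q_1+q_2 .$$

Its *size* $m$ is the number of inequalities. Its *coefficients* are the entries of $C$ and $D$, and $W\ge1$ always denotes a bound on their absolute values. We do not bound $b$ or $z$.

Hojny [12] proved that, for $q=0$, some knapsack sets $X=\{x\in\{0,1\}^n:\langle a,x\rangle\le\beta\}$ force $\max\{m,W\}\ge 2^{\Omega(n)}$. A modeler who meets such a set will introduce a few new variables, and for the sets of [12] this works very well. They encode a lexicographic comparison. By the proof of [12, Proposition 4], each is a union of at most $n$ sets described by $O(n)$ inequalities with coefficients $0,\pm1$. Selecting one of these sets with $O(\log n)$ binary variables gives a formulation of polynomial size with $W=O(n)$.

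For general knapsack sets, the standard remedy is long addition. Let $W\ge2$ be an integer with $a_i<W^h$ for all $i$. Write $a=\sum_{l<h}W^la^l$ with digit vectors $a^l$, and $\beta=\sum_{l<h}W^l\beta_l$ with integers $\beta_l$. Besides the box constraints, impose

$$\langle a^l,x\rangle+z_l-Wz_{l+1}\le\beta_l\quad(0\le l<h),\qquad z_0=z_h=0. \tag{1}$$

Summing with multipliers $W^l$ gives $\langle a,x\rangle\le\beta$. Conversely, every $x\in X$ satisfies (1) with the carries $z_l=\lceil\sum_{j<l}W^{j-l}(\langle a^j,x\rangle-\beta_j)\rceil$, $0<l<h$. Thus, for $g$-bit weights, fewer than $g/\log_2W$ additional variables and $2n+h$ inequalities suffice.

This leaves a basic question. Is the conflict between size and coefficients an artifact of forbidding additional variables, or are the carries needed? We show that they are needed, up to logarithmic factors. For $n$ divisible by $2g$, let $K_{n,g}$ be the knapsack set with $n/g$ items of each weight $1,2,4,\dots,2^{g-1}$ whose capacity is half the total weight.

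**Theorem 1.** *There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$ and all $2\le g\le n^{1/100}$ with $2g\mid n$. Every formulation of $K_{n,g}$ of size $m$, with $q$ additional variables and coefficients bounded by $W$, satisfies*

$$q+1\ \ge\ \frac{c_0\,g}{\ln^4(nmW)} .$$

*In particular, if $n=g^{100}$ with $g$ even and $q\le n^{1/200}$, then $\max\{m,W\}\ge2^{\Omega(n^{1/800})}$.*

Hence, among formulations of $K_{n,g}$ with polynomial or quasi-polynomial size and coefficients, (1) minimizes $q+1$ up to a factor polylogarithmic in $n$. Theorem 13 extends this to a larger class of weights. We have not optimized the exponents, and for $q=0$ the bound of [12] is stronger.

Our second result concerns disjunctions. An $\mathrm{OR}\circ\mathrm{AND}$ circuit over threshold gates describes a set as a union of intersections of halfspaces; its size is its number of gates. A *linear decision list* tests linear inequalities in a fixed order and returns the label of the first one that holds; its size is its length.

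**Theorem 2.** *Let $n$ and $g$ be as in Theorem 1. Every $\mathrm{OR}\circ\mathrm{AND}$ circuit over threshold gates, and every linear decision list, that decides membership in $K_{n,g}$ using integer weights bounded by $W$ has size at least*

$$\exp\Big(\frac{g-1}{300\ln^2(nW)}-2\Big).$$

Since $K_{n,g}$ is a single threshold function, polynomial weights are strictly weaker than arbitrary weights in linear decision lists of polynomial length. This answers a question raised in [4] and restated in [6].

We know of no earlier lower bound on the coefficients of knapsack formulations that permits additional variables. Håstad [10] treats a single inequality. Kaibel and Weltge [13] bound the size of formulations with arbitrary coefficients, but without additional variables. The bounds on the number of integer variables in [3, 11] concern mixed-integer descriptions of convex hulls, a stronger requirement than ours.

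The closest result in circuit complexity is due to Chen, Oliveira, and Servedio [5]. They prove exponential lower bounds for essentially the same addition function against small-weight threshold circuits of any constant depth, provided the circuits are *monotone*. Their result does not apply here, since formulations such as (1) use both signs. Signs matter: with negations, every threshold function has a small-weight threshold circuit of depth two and polynomial size [8].

Our proof adapts several known ideas. It is a density increment in which one linear form is frozen at a time, as in Bourgain's Bohr set method [2]. We delete influential coordinates as in outlier removal [7], and we adjoin almost dependent vectors as in inverse Littlewood–Offord theory [16]. The local limit theorem follows the Fourier method of [9, 14].

## 2 Knapsack May Require Many Polyhedra with Small Coefficients

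This section proves a covering bound from which both theorems follow. Throughout, $G:=n^{1/100}$, the number $n$ exceeds an absolute constant, and all implied constants are absolute.

**The strategy** We call a knapsack set $X=\{x\in\{0,1\}^n:\langle a,x\rangle\le\beta\}$ *linked* if it has the following properties.

(K1) The weights take $g\le G$ distinct positive integer values $\alpha_1,\dots,\alpha_g$ with greatest common divisor 1. Each value occurs $n/g$ times, $n/g$ is even, and $\beta=\frac12\sum_ia_i$.

(K2) $\gamma:=\ln\max_i a_i\le G$.

(K3) The hyperplane $\alpha^\perp\subseteq\mathbb R^g$ is spanned by integer vectors of $\ell_1$-norm at most $G$.

The sets in Theorem 1 are linked, because the vectors $2e_j-e_{j+1}$ span $\alpha^\perp$. Given a matrix $C$, a *piece* is a set $P=\{x\in\mathbb Z^n:Cx\le b\}$ that is contained in $X$.

**Theorem 3.** *Let $n$ be sufficiently large, let $X$ be linked, and let $C$ be an integer matrix with at most $e^G$ rows and entries bounded by $W$. If $X$ is a union of $S$ pieces, then*

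$$\ln S\ge\frac{\gamma}{200\ln^2(nW)}-2 .$$

Put $\Lambda:=\ln(nW)$ and $R:=\lfloor\gamma/(20\Lambda^2)\rfloor$. If $R=0$, there is nothing to prove. So we assume

$$R\ge1,\qquad 20R\Lambda^2\le\gamma\le G.$$

Call $y\in\mathbb Z^n$ *tight* if $\langle a,y\rangle=\beta$. We construct a distribution on tight points with two properties.

(P1) The set $X$ has probability at least $1/2$.

(P2) Every piece has probability at most $2\cdot0.9^R$.

Together they give $\ln S\ge R/10-\ln4$, which implies Theorem 3.

The idea behind (P2) is as follows. Perturb a tight point at random so that the knapsack is slightly overloaded. Then some inequality of the piece $P$ is violated. Now remove the overload by an independent perturbation. A row with small coefficients cannot sense the overload, so with constant probability the inequality stays violated. Thus many nearby tight points lie outside $P$.

Around such a point, about half of all further perturbations also miss $P$. Freezing the violated row and choosing a new center therefore increases the share of $P$ by a constant factor. This can be repeated $R$ times, so the initial share was exponentially small.

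We use four standard facts. Norms without subscript are Euclidean.

- *Minkowski.* A lattice $L$ of rank $r\ge1$ has a nonzero vector of norm at most $\sqrt r(\det L)^{1/r}$, where $\det L$ is the covolume of $L$ in its span.
- *Bernstein.* If $Y=\sum_iN_ix_i$ with independent Poisson variables $N_i$ and $|x_i|\le M$, then $\Pr[|Y-\mathbb EY|\ge\lambda]\le2\exp(-\lambda^2/(2\operatorname{Var}Y+M\lambda))$.
- *Bounded differences.* If a function of $n$ independent signs changes by at most $\delta_i$ when sign $i$ changes, then it deviates from its mean by $\lambda$ or more with probability at most $2\exp(-2\lambda^2/\sum_i\delta_i^2)$.
- *Kolmogorov–Rogozin* [15]. If a real random variable lies in each closed interval of length $\lambda>0$ with probability at most $0.99$, then a sum of $\ell$ independent copies lies in each such interval with probability $O(\ell^{-1/2})$.

**The construction** The frozen linear forms are recorded in a lattice. Set

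$$\kappa:=G^{-48},\qquad \Delta:=G^{45},\qquad \varepsilon:=G^{-60}.$$

Consider a pair $(I,L)$, where $I\subseteq[n]$ and $L\subseteq\mathbb Z^I$ is a lattice. We write $r$ for the rank of $L$, $V$ for its real span, and $\Pi$ for the orthogonal projection of $\mathbb R^I$ onto $V$. The dual lattice is $L^*=\{\sigma\in V:\langle f,\sigma\rangle\in\mathbb Z\text{ for all }f\in L\}$. Note that $\det L\ge1$ and $\Pi(\mathbb Z^I)\subseteq L^*$. Vectors in $\mathbb R^I$ are extended by zeros when needed.

The pair is *flat* if $\|\Pi e_i\|\le\kappa$ for all $i\in I$. In this case $\|f\|_\infty\le\kappa\|f\|$ for all $f\in V$, so nonzero vectors of $L$ have norm at least $1/\kappa$. A *violator* is a vector $h\in\mathbb Z^I\setminus L$ that is a nearest integer vector to some $f\in V$ with $\|f-h\|\le\Delta$.

**Definition 4.** A pair $(I,L)$ is a *frame* if

(F1) it is flat and has no violator,

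(F2) $a|_I\in L$, $r\le G$, and $\det L\le e^{3G}$, and

(F3) some $\sigma_0\in L^*$ satisfies $\langle a,\sigma_0\rangle>0$ and $\|\sigma_0\|\le(nW)^{-4}$.

Property (F1) will give a local limit theorem. Property (F3) provides the slight overload.

**Proposition 5.** *One can assign a frame $(I_\tau,L_\tau)$ to every sequence $\tau$ of at most $R$ rows of $C$ such that the following holds. If $\tau'$ arises from $\tau$ by appending a row $c$, then $I_{\tau'}\subseteq I_\tau$, and $L_{\tau'}$ contains the restrictions to $I_{\tau'}$ of $c$ and of all vectors of $L_\tau$.*

*Proof.* To *extend* a flat pair by $h\in\mathbb Z^I$, replace $L$ by $L+\mathbb Zh$. Then, as long as some $i$ has $\|\Pi e_i\|>\kappa$, delete $i$ from $I$ and restrict $L$ to the remaining coordinates. The result is flat.

Start with $([n],\mathbb Za)$, which is flat because $a_i/\|a\|\le\sqrt{g/n}\le\kappa$. Extend by violators, chosen by a fixed rule, until none is left. This gives the pair of the empty sequence. To append a row $c$, extend by $c|_I$ and then again by violators.

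Fix a sequence, and consider the first $k\le3R\Lambda+1$ extensions performed for it. During these extensions, $r\le k+1\le4R\Lambda\le G$.

*Step 1: few coordinates are deleted.* For $I'\subseteq I$, let $L_0=\{f\in L:f|_{I'}=0\}$. Restriction to $I'$ is a contraction, and it maps the projection of $L$ orthogonal to $L_0$ bijectively onto $L|_{I'}$. Therefore

$$\det L\ge\det L_0\cdot\det(L|_{I'}). \tag{2}$$

Each adjoined vector is within distance $e^\Lambda$ of the current span, so adjoining it multiplies the determinant by at most $e^\Lambda$. Deleting a coordinate with $\|\Pi e_i\|<1$ multiplies the determinant by $(1-\|\Pi e_i\|^2)^{1/2}\le e^{-\kappa^2/2}$. Deleting one with $\|\Pi e_i\|=1$ lowers the rank and, by (2), does not increase the determinant.

Since $\ln\|a\|+k\Lambda\le\gamma+\Lambda+4R\Lambda^2\le3G$, we always have $\det L\le e^{3G}$. Since also $\det L\ge 1$, at most $6G/\kappa^2+G<n/g$ coordinates are deleted in total. So every weight still occurs in $I$.

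*Step 2: the determinant stays large.* Let $(I,L)$ be the flat pair after an extension. Let $u=h-\lambda a|_I$, with $h\in L$, be a nonzero vector in the projection of $L$ orthogonal to $a|_I$.

Suppose that $\|u\|_\infty<1/G$. Then $\langle h,z\rangle=\langle u,z\rangle$ is an integer of absolute value less than 1 for every $z\in\mathbb Z^I$ with $z\perp a|_I$ and $\|z\|_1\le G$. These $z$ include the vectors $e_i-e_j$ with $a_i=a_j$, so by (K3) they span $(a|_I)^\perp$. Hence $h$ is parallel to $a|_I$ and $u=0$, a contradiction.

By flatness, $\|u\|\ge1/(\kappa G)=G^{47}$. As $a|_I$ is primitive, Minkowski's theorem applied to the projected lattice gives

$$\det L\ge\|a|_I\|\,(G^{47}/\sqrt G)^{r-1}\ge e^\gamma(2\Delta)^{r-1}. \tag{3}$$

Define the potential $\Phi(L):=\ln\det L-r\ln(2\Delta)$. Since $\ln\|a\|\le\gamma+\Lambda$, inequality (3) shows that after any extension $\Phi$ is at most $\Lambda$ below its initial value.

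*Step 3: violators decrease the potential.* Suppose that extending $(I,L)$ by $h$ leaves the coordinates $I'$. The new lattice is $L'+\mathbb Zh'$, where $L'=L|_{I'}$ and $h'=h|_{I'}$. Let $r_0$ be the rank of $L_0$. Flatness and Minkowski's theorem give $\det L_0\ge(4\Delta)^{r_0}$, so (2) yields

$$\Phi(L')\le\Phi(L)-r_0\ln2 .$$

In particular, extending by a row increases $\Phi$ by at most $\Lambda$. We claim that extending by a violator $h$, with witness $f$, decreases $\Phi$ by at least $\ln2$.

If $h'\notin L'$, then adjoining $h'$ either gives a superlattice of index at least 2, or raises the rank while multiplying the determinant by at most $\Delta$. In both cases the claim follows.

Otherwise $h'=l|_{I'}$ for some $l\in L$. Since $h\ne l$ and $\|f-h\|_\infty\le\frac12$, we have $\|f-l\|_\infty\ge\frac12$. Thus $\|f-l\|\ge1/(2\kappa)\ge2\Delta$, whereas $\|(f-l)|_{I'}\|\le\Delta$. So either $r_0\ge1$, or restriction is an injective contraction of $V$ with a singular value at most $\frac12$. In the latter case $\det L'\le\frac12\det L$. This proves the claim.

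Steps 2 and 3 give $(k-R)\ln2\le(R+1)\Lambda$, and hence $k<3R\Lambda$. So the procedure stops within the range considered, and (F1) and (F2) hold.

*Step 4: property (F3).* We have $\det L^*\le e^{-\gamma}$ by (3), and $\gamma/r\ge5\Lambda$. Minkowski's theorem gives a nonzero $\sigma_0\in L^*$ with $\|\sigma_0\|\le\sqrt G\,e^{-5\Lambda}\le e^{-4\Lambda}$.

The lattice $L$ is generated by $a|_I$ and the restrictions of the adjoined vectors. Each of the latter is within distance $e^\Lambda$ of the span of its predecessors. If $\langle a,\sigma_0\rangle=0$, then inductively the inner product of $\sigma_0$ with each generator is an integer of absolute value less than 1. This would force $\sigma_0=0$. Hence $\langle a,\sigma_0\rangle\ne0$, and we change the sign of $\sigma_0$ if necessary. $\square$

From now on, "frame" refers to one of the frames of Proposition 5. There are at most $(R+1)e^{GR}\le e^{G^2}$ of them, and they do not depend on any right-hand side.

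**A local limit theorem** Fix a frame. For $\varepsilon/2\le\omega\le G^2\varepsilon$ and $\sigma\in V$, let

$$\varphi_\omega(\sigma):=\frac{\exp(-\|\sigma\|^2/(2\omega))}{(2\pi\omega)^{r/2}\det L}.$$

By (F2), $\varphi_\omega(0)\ge e^{-3G}$. Equip the torus $V/L$ with its uniform probability measure, and let $T$ be the set of its points at distance more than $\Delta$ from $L$. As there is no violator, these points also have distance more than $\Delta$ from $\mathbb Z^I$. Since $1-\cos2\pi x\ge8x^2$ for $|x|\le\frac12$, we obtain

$$\sum_{i\in I}(1-\cos2\pi f_i)\ge8\Delta^2\qquad(f\in T). \tag{4}$$

**Lemma 6.** *Let $Y=\sum_jN_ju_j$ be a finite sum, where $u_j\in L^*$, $\|u_j\|\le\kappa$, and the $N_j$ are independent Poisson or Bernoulli variables with variances $\omega_j$. Let $\varepsilon/2\le\omega\le G^2\varepsilon$, and assume*

*(a) $\big|\sum_j\omega_j\langle f,u_j\rangle^2-\omega\|f\|^2\big|\le G^{-11}\omega\|f\|^2$ for all $f\in V$, and*

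*(b) $\int_T\psi(f)\,df\le e^{-G^2}$, where $\psi(f):=\exp\big(-\frac12\sum_j\omega_j(1-\cos2\pi\langle f,u_j\rangle)\big)$.*

*Then $\Pr[Y=\sigma]\le2\varphi_\omega(0)$ for all $\sigma\in L^*$. If moreover $\|\sigma-\mathbb EY\|\le G^5\sqrt\omega$, then*

$$\Pr[Y=\sigma]=(1+O(1/G))\,\varphi_\omega(\sigma-\mathbb EY).$$

*Proof.* We start with the second statement. Let $\theta=(\sigma-\mathbb EY)/\omega$. Fourier inversion gives

$$\Pr[Y=\sigma]=\int_{V/L}\mathbb E\,e^{\langle\theta+2\pi\mathrm if,\,Y-\sigma\rangle}\,df,$$

where the inner product is extended bilinearly. The ball of radius $\Delta$ embeds into $V/L$, because $1/\kappa>2\Delta$.

For complex $|z|\le\frac1{10}$, both types of variable satisfy

$$\ln\mathbb Ee^{z(N_j-\mathbb EN_j)}=\omega_jz^2/2+O(\omega_j|z|^3).$$

Let $\|f\|\le G/\sqrt\omega$ and $\zeta=\theta+2\pi\mathrm if$. Then $\omega\|\zeta\|^2=O(G^{10})$ and $\kappa\|\zeta\|=O(G^{-13})$. By (a), the integrand equals

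$$\exp\Big(-\omega\langle\zeta,\theta\rangle+\frac\omega2\langle\zeta,\zeta\rangle+O(1/G)\Big)=(1+O(1/G))\,e^{-\omega\|\theta\|^2/2}\,e^{-2\pi^2\omega\|f\|^2}.$$

The integral of $e^{-\omega\|\theta\|^2/2}e^{-2\pi^2\omega\|f\|^2}$ over all of $V$, with Lebesgue measure divided by $\det L$, is $\varphi_\omega(\sigma-\mathbb EY)$. It remains to bound the contribution of the other $f$.

Reweighting $N_j$ by $e^{\langle\theta,u_j\rangle N_j}$ gives a variable of the same type with variance at least $\omega_j/2$. A Poisson or Bernoulli variable $N$ satisfies $|\mathbb Ee^{\mathrm ixN}|\le\exp(-\operatorname{Var}N\,(1-\cos x))$. Hence the integrand always has modulus at most $2e^{-\omega\|\theta\|^2/2}\psi(f)$.

If $\|f\|\le\Delta$, then $|\langle f,u_j\rangle|\le\frac12$, so $\psi(f)\le e^{-3\omega\|f\|^2}$ by (a). Moreover,

$$\frac1{\det L}\int_{\|f\|>G/\sqrt\omega}e^{-3\omega\|f\|^2}\le e^{-2G^2}(2\pi^2)^{r/2}\varphi_\omega(0)\le e^{-G^2}\varphi_\omega(0).$$

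This also bounds the tail of the Gaussian integral above. Finally, (b) bounds the integral of $\psi$ over $T$ by $e^{-G^2+3G}\varphi_\omega(0)$. This proves the second statement.

The first statement follows from the same estimates with $\theta=0$, after taking absolute values. $\square$

**Random perturbations** Let $s\in\{\pm1\}^n$. A *time* is an integer $t$ with $1\le t\le G^2$. The *perturbation of time $t$* in a frame $(I,L)$ is the random vector $v\in\mathbb Z^I$ with $v_i=s_iN_i$, where the $N_i$ are independent Poisson variables of mean $t\varepsilon$.

Lemma 6 applies to $\Pi v=\sum_iN_is_i\Pi e_i$ with $\omega=t\varepsilon$. Indeed, (a) holds with error zero, and (b) follows from (4) and $\varepsilon\Delta^2=G^{30}$. Since $\Pr[v_i=0]\ge2/3$, we get for every choice of $s$, $i$, and $\sigma$

$$\Pr[\Pi(v-v_ie_i)=\sigma]\le\tfrac32\Pr[\Pi v=\sigma]\le3\varphi_{t\varepsilon}(0). \tag{5}$$

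**Lemma 7.** *There is an $s\in\{\pm1\}^n$ with $\langle a,s\rangle=0$ such that, for all frames, all times $t$, and all rows $c$ of $C$, we have $\|\Pi(s|_I)\|\le G^2$ and*

$$\big|\Pr[\Pi v=0,\ \langle c,v\rangle>0]-\Pr[\Pi v=0,\ \langle c,v\rangle<0]\big|\le\varphi_{t\varepsilon}(0)/G .$$

*Proof.* Choose $s$ uniformly at random. With probability at least $n^{-g}\ge e^{-G^2}$, the signs sum to zero on each weight class, and then $\langle a,s\rangle=0$.

For a unit vector $f$, we have $|\langle f,s\rangle|>G^{3/2}$ with probability at most $2e^{-G^3/2}$. Applying this to an orthonormal basis of $V$ shows that the norm bound fails for a given frame with probability at most $2Ge^{-G^3/2}$.

The difference of the two probabilities is an odd function of $s$, so its mean is zero. Changing $s_i$ only affects outcomes with $N_i\ne0$. By (5), it changes the difference by at most $6t\varepsilon\varphi_{t\varepsilon}(0)$. As $n(t\varepsilon)^2\le G^{-16}$, the second bound fails with probability at most $2e^{-G^{14}/18}$.

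There are at most $G^2e^{G^2+G}$ triples of a frame, a time, and a row. So the total failure probability is less than $e^{-G^2}$. $\square$

Fix such an $s$. Call $\sigma\in L^*$ *short* if $\|\sigma\|\le G^4\sqrt\varepsilon$. Since $\|\mathbb E\,\Pi v\|\le t\varepsilon G^2$, Lemma 6 gives

$$\Pr[\Pi v=\sigma]=(1+O(1/G))\,\varphi_{t\varepsilon}(\sigma)\ge e^{-3G^8}\qquad\text{for }\sigma\in L^*,\ \|\sigma\|\le2G^4\sqrt\varepsilon . \tag{6}$$

In particular, $\Pr[\Pi v=0]\ge e^{-4G}$. For a unit vector $f\in V$, the sum $\langle f,v\rangle$ has variance at most $G^2\varepsilon$ and jumps of size at most $\kappa$. Bernstein's inequality with $\lambda=\frac12G^{7/2}\sqrt\varepsilon$, applied to an orthonormal basis, yields

$$\Pr[\Pi v\text{ is not short}]\le e^{-G^4}. \tag{7}$$

Let $\nu(\sigma,t)$ be the distribution of the perturbation of time $t$ conditioned on $\Pi v=\sigma$. By Lemma 7 and (6), every row $c$ satisfies

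$$\Pr_{\nu(0,t)}[\langle c,v\rangle<0]\le\tfrac12+O(1/G),\qquad\Pr_{\nu(0,t)}[\langle c,v\rangle>0]\le\tfrac12+O(1/G). \tag{8}$$

The next lemma splits a conditioned perturbation into two independent ones. Its error is essentially multiplicative, which matters because we apply it to events of very small probability.

**Lemma 8.** *Let $\sigma_1,\sigma_2$ be short, and let $t_1$, $t_2$, and $t=t_1+t_2$ be times. Let $v\sim\nu(\sigma_1+\sigma_2,t)$, and let $v^1\sim\nu(\sigma_1,t_1)$ and $v^2\sim\nu(\sigma_2,t_2)$ be independent. Then every set $E$ satisfies*

$$\Pr[v\in E]\le(1+O(1/G))\Pr[v^1+v^2\in E]+e^{-G^2}.$$

*In particular, $v$ and $v^1+v^2$ have total variation distance $O(1/G)$.*

*Proof.* Put $\sigma=\sigma_1+\sigma_2$, $p=t_1/t$, and $\omega=p(1-p)t\varepsilon\ge\varepsilon/2$. Let $w^1,w^2$ be independent unconditioned perturbations of times $t_1,t_2$. Then $w=w^1+w^2$ is a perturbation of time $t$.

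Given $w$, the vector $w^1$ is obtained by keeping each of the $\|w\|_1$ unit steps of $w$ independently with probability $p$. So, given $w$, the vector $\Pi w^1$ is a Bernoulli sum as in Lemma 6, with mean $p\,\Pi w$. Call $w$ *typical* if this sum satisfies (a) and (b) with our $\omega$.

For vectors $f,f'$ of an orthonormal basis of $V$, the sum $\sum_i|w_i|f_if_i'$ has mean $t\varepsilon\langle f,f'\rangle$, variance at most $t\varepsilon\kappa^2$, and jumps of size at most $\kappa^2$. Since $\varepsilon/\kappa^2=G^{36}$, it deviates from its mean by $G^{-12}t\varepsilon$ or more with probability at most $2e^{-G^{12}/3}$. If none of these $r^2$ sums deviates this much, then (a) holds.

For (b), put $x_i=\frac12p(1-p)(1-\cos2\pi f_i)\le\frac14$. For $f\in T$, inequality (4) gives

$$\mathbb E_w\psi(f)=\exp\Big(-t\varepsilon\sum_i(1-e^{-x_i})\Big)\le e^{-2\omega\Delta^2}\le e^{-G^{30}}.$$

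By Markov's inequality, (b) fails with probability at most $e^{G^2-G^{30}}$.

Altogether, $w$ is atypical with probability at most $e^{-G^{11}}$. By (6), $v$ is atypical with probability at most $e^{-G^2}$.

Now let $u$ be a typical value with $\Pi u=\sigma$. Since $\|\sigma_1-p\sigma\|\le G^4\sqrt\varepsilon\le G^5\sqrt\omega$, Lemma 6 and (6) give

$$\frac{\Pr[v^1+v^2=u]}{\Pr[v=u]}=\frac{\Pr[\Pi w^1=\sigma_1\mid w=u]\,\Pr[\Pi w=\sigma]}{\Pr[\Pi w^1=\sigma_1]\,\Pr[\Pi w^2=\sigma_2]}=(1+O(1/G))\,\frac{\varphi_\omega(\sigma_1-p\sigma)\,\varphi_{t\varepsilon}(\sigma)}{\varphi_{t_1\varepsilon}(\sigma_1)\,\varphi_{t_2\varepsilon}(\sigma_2)} .$$

The last fraction equals 1 by the definition of $\varphi$. Summing over the typical $u\in E$ proves the lemma. $\square$

**Small coefficients do not detect a small overload** For each frame, fix $\sigma_0$ as in (F3). A vector $v\sim\nu(-\sigma_0,t)$ always has negative weight $\langle a,v\rangle$. Nevertheless, no row of $C$ is reliably negative on it.

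**Lemma 9.** *There is an absolute integer constant $\ell\ge 1$ such that, for every frame and every row $c$ of $C$,*

$$\Pr_{\nu(-\sigma_0,\,2\ell+1)}[\langle c,v\rangle\ge0]\ge\tfrac13 .$$

*Proof.* Let $Z(\sigma,t)$ denote the integer random variable $\langle c,v\rangle$ for $v\sim\nu(\sigma,t)$. All summands below are independent, and $\approx$ means total variation distance $O(1/G)$. By Lemma 8, for short $\sigma,\sigma'$,

$$Z(\sigma,t)+Z(\sigma',t')\approx Z(\sigma+\sigma',t+t').$$

Let $\rho\ge0$ be the least integer such that $Z(0,2)$ lies in some closed interval of length $\rho$ with probability at least $0.99$. By (8), this interval contains 0.

For short $\sigma$, we have $Z(\sigma,1)+Z(-\sigma,1)\approx Z(0,2)$. Fixing a suitable value of the second summand gives a number $\mu(\sigma)$ with

$$\Pr\big[|Z(\sigma,1)-\mu(\sigma)|\le\rho\big]\ge0.98 .$$

By (8), $|\mu(0)|\le\rho$. Also $|\mu(\sigma)|\le nW+\rho$. To see this, note that an unconditioned perturbation of time 1 has $\|v\|_1>n$ with probability at most $e^{-n}$, which remains negligible after conditioning, by (6).

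If $2\sigma$ is short as well, then

$$Z(\sigma,1)+Z(\sigma,1)\approx Z(2\sigma,2)\approx Z(2\sigma,1)+Z(0,1).$$

With probability at least $0.96$ each, the left side is within $2\rho$ of $2\mu(\sigma)$ and the right side is within $2\rho$ of $\mu(2\sigma)+\mu(0)$. Hence

$$|2\mu(\sigma)-\mu(2\sigma)|\le5\rho .$$

Choose $J$ with $2nW<2^J\le4nW$. By (F3), the vectors $-2^j\sigma_0$ with $0\le j\le J$ are short. Iterating the last inequality gives

$$|\mu(-\sigma_0)|\le5\rho(1-2^{-J})+2^{-J}(nW+\rho)<5\rho+\tfrac12 .$$

By integrality, $Z(-\sigma_0,1)\ge-6\rho$ with probability at least $0.98$.

We claim that $Z(0,2\ell)\ge6\rho$ with probability at least $0.4$ if $\ell$ is a large enough constant. For $\rho=0$ this follows from (8).

For $\rho>0$, the variable $Z(0,2)$ lies in each interval of length $\rho/2$ with probability less than $0.99$. Also, $Z(0,2\ell)$ is within total variation distance $O(\ell/G)$ of a sum of $\ell$ copies of $Z(0,2)$. By the Kolmogorov–Rogozin inequality,

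$$\Pr[0\le Z(0,2\ell)\le6\rho]=O(\ell^{-1/2}+\ell/G).$$

For a suitable absolute $\ell$ and large $n$, this is at most $0.05$, and (8) proves the claim.

Finally, $Z(-\sigma_0,2\ell+1)\approx Z(-\sigma_0,1)+Z(0,2\ell)$, and this sum is nonnegative with probability at least $0.39$. $\square$

For the rest of this section, fix a piece $P=\{x\in\mathbb Z^n:Cx\le b\}$.

**Lemma 10.** *For every frame and every tight point $y$,*

$$\Pr_{\nu(0,\,2\ell+2)}[y+v\notin P]\ge\tfrac14 .$$

*Proof.* By Lemma 8, up to an error $O(1/G)$ we may replace $v$ by $v^1+v^2$, where $v^1\sim\nu(\sigma_0,1)$ and $v^2\sim\nu(-\sigma_0,2\ell+1)$ are independent.

Since $a|_I\in L$, we have $\langle a,y+v^1\rangle=\beta+\langle a,\sigma_0\rangle>\beta$. So $y+v^1\notin P$, and $y+v^1$ violates the inequality of some row $c$. This row is determined by $v^1$. By Lemma 9, the inequality remains violated after adding $v^2$ with probability at least $\frac13$. $\square$

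**An upper bound on the share of a piece** For a tight point $y$, a sequence $\tau$ of rows, and a time $t$, let

$$F(y,\tau,t):=\Pr_{\nu(0,t)}[y+v\in P],$$

where $\nu$ refers to the frame of $\tau$. For $0\le j\le R$, put $t_j:=\lfloor G^2\rfloor-j(2\ell+3)$. These are times, because $R\le G$. Let $M_j$ be the supremum of $F(y,\tau,t_j)$ over all tight $y$ and all sequences $\tau$ of length $j$.

**Lemma 11.** *Let $\tau$ have length $j<R$, and let $y$ be tight. Then*

$$F(y,\tau,t_{j+1}+1)\le(\eta+O(1/G))\,M_{j+1}+2e^{-G^2},$$

*where $\eta=1$ if $y\in P$ and $\eta=\frac12$ if $y\notin P$.*

*Proof.* If $y\notin P$, let $c$ be a row whose inequality $y$ violates. Otherwise let $c$ be any row. Let $\tau'$ arise from $\tau$ by appending $c$. Denote the two frames by $(I,L)$ and $(I',L')$, and use primes for objects of the second.

Write the perturbation of time $t_{j+1}+1$ in $(I,L)$ as $v=u+v'$, where $u$ is supported on $I\setminus I'$ and $v'$ on $I'$. Put $\sigma=\Pi'v'$. By Proposition 5, the pair $(u,\sigma)$ determines both $\Pi v$ and $\langle c,v\rangle$.

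Condition on $\Pi v=0$, and then on $(u,\sigma)$. Now $v'$ has distribution $\nu'(\sigma,t_{j+1}+1)$. If $\sigma$ is short, Lemma 8 gives

$$\Pr[y+u+v'\in P\mid u,\sigma]\le(1+O(1/G))\ \mathbb E_{\xi\sim\nu'(\sigma,1)}\,F(y+u+\xi,\tau',t_{j+1})+e^{-G^2}.$$

The points $y+u+\xi$ are tight, because $\langle a,\xi\rangle=\langle a,\sigma\rangle=\langle a,v'\rangle$ and $\langle a,u+v'\rangle=0$. So the expectation is at most $M_{j+1}$.

Given $\Pi v=0$, the vector $\sigma$ fails to be short with probability at most $e^{-G^4+4G}\le e^{-G^2}$, by (7). Averaging over $(u,\sigma)$ proves the bound with $\eta=1$.

If $y\notin P$, then $y+v\in P$ requires $\langle c,v\rangle<0$. By (8), the pairs $(u,\sigma)$ with this property have total probability at most $\frac12+O(1/G)$. This proves the bound with $\eta=\frac12$. $\square$

We can now verify (P1) and (P2).

*Proof of Theorem 3.* Let $\tau$ have length $j<R$, and let $y$ be tight. Since $t_j=(2\ell+2)+(t_{j+1}+1)$, Lemma 8 gives

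$$F(y,\tau,t_j)\le(1+O(1/G))\ \mathbb E_{\xi\sim\nu(0,2\ell+2)}\,F(y+\xi,\tau,t_{j+1}+1)+e^{-G^2}.$$

The point $y+\xi$ is always tight. By Lemma 10, it lies outside $P$ with probability at least $\frac14$. Hence Lemma 11 yields

$$M_j\le\big(\tfrac78+O(1/G)\big)M_{j+1}+4e^{-G^2}\le0.9\,M_{j+1}+4e^{-G^2}.$$

As $M_R\le1$ and $R\le G$, we conclude that $M_0\le0.9^R+40e^{-G^2}\le2\cdot0.9^R$.

Define $x^\circ\in\{0,1\}^n$ by $x_i^\circ=(1-s_i)/2$. This point is tight because $\langle a,s\rangle=0$. Consider the distribution of $x^\circ+v$, where $v\sim\nu(0,t_0)$ in the frame of the empty sequence. It does not depend on the piece, and the bound on $M_0$ is (P2).

The point $x^\circ+v$ is tight, and it is binary unless $|v_i|\ge2$ for some $i$. By (5) and (6), the latter has probability $O(n(t_0\varepsilon)^2)=O(G^{-16})$. This proves (P1), and the theorem follows. $\square$

## 3 Small Formulations of Knapsack May Require Many Additional Variables

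We now derive Theorems 1 and 2. Fixing the additional variables of a formulation produces a piece. The variables may be unbounded or continuous, so we first have to show that few values suffice.

**The reduction** We use Siegel's lemma [1, Lemma 2.9.1]: a homogeneous system of $k$ linear equations in $r>k$ unknowns, with integer coefficients bounded by $W$, has a nonzero integer solution of maximum norm at most $(rW)^{k/(r-k)}$.

**Lemma 12.** *Let $Cx+Dz\le b$ be a formulation of $X\subseteq\{0,1\}^n$ of size $m$, with $q\le n$ additional variables and coefficients bounded by $W$. Then $X$ is a union of at most $\exp(O(q\ln^2(nmW)))$ sets of the form $\{x\in\mathbb Z^n:Cx\le b'\}$.*

*Proof.* We may assume that $q\ge1$, and that the columns of $D$ belonging to continuous variables are linearly independent.

For $x\in X$, fix feasible values of the integer variables, and choose a vertex $z^c$ of the polyhedron of feasible continuous parts. The rows $B$ of a basis of this vertex give a nonsingular integer matrix $D_0$ with $D_0z^c\in b_B+\mathbb Z^{q_2}$. Given $B$, the vector $z^c$ thus lies in one of $|\det D_0|\le(qW)^q$ classes modulo $\mathbb Z^{q_2}$.

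Hence there is a set $U$ of at most $(mqW)^q$ vectors, vanishing on the integer variables, such that each $x\in X$ has a feasible $z\in u+\mathbb Z^q$ for some $u\in U$. For each $u$, it remains to treat the system

$$Cx+Dz\le\hat b:=\lfloor b-Du\rfloor,\qquad z\in\mathbb Z^q,$$

all of whose integer solutions project into $X$.

Let $r$ be the rank of $D$, and fix $r$ independent columns. Given a solution $(x,z)$, we change $z$ while selecting $r$ independent rows of $D$. Suppose that $k<r$ rows have been selected. By Siegel's lemma, they annihilate a nonzero integer vector $h$ that is supported on the fixed columns and has $\|h\|_\infty\le(rW)^{k/(r-k)}$. Since $Dh\ne0$, we may assume that $Dh$ has a positive entry.

Add $h$ to $z$ as long as the system remains satisfied. At the end, some row $j$ has slack less than $(Dh)_j\le(rW)^{r/(r-k)}$. Select this row. It is independent of the earlier rows, whose slacks have not changed.

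The final vector $Dz$ is determined by the selected rows, their slacks, and the corresponding entries of $Cx$. The number of possibilities is at most

$$m^r(2nW+1)^r\prod_{k<r}(rW)^{r/(r-k)}\le(3mnW)^q\,(qW)^{q(1+\ln q)} .$$

Each such vector gives a set $\{x\in\mathbb Z^n:Cx\le\hat b-Dz\}\subseteq X$. Taken over all $u\in U$, these sets cover $X$. Multiplying the count by $|U|$ and using $q\le n$ proves the lemma. $\square$

**A lower bound on the number of variables** By (1), every knapsack set with largest weight $e^\gamma$ has a formulation with at most $\gamma/\ln W$ additional variables, for each integer $W\ge2$. For linked sets, this is almost best possible.

**Theorem 13.** *Let $n$ be sufficiently large, and let $X$ be a linked knapsack set with largest weight $e^\gamma$. Every formulation of $X$ of size $m$, with $q$ additional variables and coefficients bounded by $W$, satisfies*

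$$\gamma=O\big((q+1)\ln^4(nmW)\big).$$

*Proof.* Since $\gamma\le G$, we may assume that $q\le G$ and $m\le e^G$. Lemma 12 and Theorem 3 then give

$$\frac{\gamma}{200\ln^2(nW)}-2\le O\big(q\ln^2(nmW)\big).\qquad\square$$

*Proof of Theorem 1.* The set $K_{n,g}$ is linked with $\gamma=(g-1)\ln2$, so the first statement follows from Theorem 13. For $n=g^{100}$ and $q\le n^{1/200}$, it gives $\ln(nmW)=\Omega(n^{1/800})$, which is the second statement. $\square$

*Proof of Theorem 2.* Let $S$ be the size of the circuit or list. Let $C$ consist of the weight vectors of all its linear tests, their negatives, and the rows of the box constraints. Then $C$ has at most $2S+2n$ rows. If this number exceeds $e^G$, the bound is immediate.

Otherwise, consider the binary points accepted by one AND gate, or those that leave the list at one accepting position. They form a piece for $C$, where unused rows receive a large right-hand side. These at most $S$ pieces cover $K_{n,g}$, and Theorem 3 with $\gamma=(g-1)\ln2$ gives the bound. $\square$

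**Remark 14.** If all additional variables are binary, Lemma 12 is not needed, since there are at most $2^q$ pieces. For a linked set, Theorem 3 then gives $q\ln2\ge\gamma/(200\ln^2(nW))-2$ whenever $m\le e^{n^{1/100}}$. In this range, the bound does not weaken as inequalities are added.

Two questions remain open here. The first is whether the logarithmic gap between Theorem 13 and (1) can be closed. The second concerns weights with about $n$ bits, for which our local limit theorem is too weak: are there knapsack sets for which every formulation with polynomial size and polynomial coefficients needs $n^{1-o(1)}$ additional variables?

## References

[1] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press, 2006.

[2] J. Bourgain, *On triples in arithmetic progression*, Geometric and Functional Analysis, 9 (1999), pp. 968–984.

[3] A. Cevallos, S. Weltge, and R. Zenklusen, *Lifting linear extension complexity bounds to the mixed-integer setting*, in Proceedings of SODA 2018; arXiv:1712.02176.

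[4] A. Chattopadhyay, M. Mahajan, N. Mande, and N. Saurabh, *Lower bounds for linear decision lists*, arXiv:1901.05911, 2019.

[5] X. Chen, I. C. Oliveira, and R. A. Servedio, *Addition is exponentially harder than counting for shallow monotone circuits*, in Proceedings of STOC 2017; arXiv:1508.03061.

[6] M. DiCicco, V. Podolskii, and D. Reichman, *Nearest neighbor complexity and Boolean circuits*, arXiv:2402.06740, 2024.

[7] J. Dunagan and S. Vempala, *Optimal outlier removal in high-dimensional spaces*, Journal of Computer and System Sciences, 68 (2004), pp. 335–373.

[8] M. Goldmann, J. Håstad, and A. Razborov, *Majority gates vs. general weighted threshold gates*, Computational Complexity, 2 (1992), pp. 277–300.

[9] G. Halász, *Estimates for the concentration function of combinatorial number theory and probability*, Periodica Mathematica Hungarica, 8 (1977), pp. 197–211.

[10] J. Håstad, *On the size of weights for threshold gates*, SIAM Journal on Discrete Mathematics, 7 (1994), pp. 484–492.

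[11] R. Hildebrand, R. Weismantel, and R. Zenklusen, *Extension complexity lower bounds for mixed-integer extended formulations*, in Proceedings of SODA 2017; arXiv:1611.00707.

[12] C. Hojny, *Polynomial size IP formulations of knapsack may require exponentially large coefficients*, Operations Research Letters, 48 (2020). Statement numbers refer to the preprint of November 14, 2019.

[13] V. Kaibel and S. Weltge, *Lower bounds on the sizes of integer programs without additional variables*, Mathematical Programming, 154 (2015), pp. 407–425.

[14] G. Kuperberg, S. Lovett, and R. Peled, *Probabilistic existence of regular combinatorial structures*, Geometric and Functional Analysis, 27 (2017), pp. 919–972.

[15] B. A. Rogozin, *An estimate for concentration functions*, Theory of Probability and Its Applications, 6 (1961), pp. 94–97.

[16] T. Tao and V. Vu, *Inverse Littlewood–Offord theorems and the condition number of random discrete matrices*, Annals of Mathematics, 169 (2009), pp. 595–632.
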